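\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\zt}{\widetilde{z}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact Joint Majorization-Minimization Steps for Nonnegative CP and Tucker Decompositions under $\beta$-Divergences:\\ Hardness and Tractable Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint majorization-minimization for nonnegative CP and Tucker decompositions builds one majorizer of the $\beta$-divergence at a reference point and decreases it by inner sweeps. The minimum of this majorizer certifies a decrease of the objective. We ask how much of that decrease can be obtained in polynomial time, for fixed $\beta\in[0,2)$, fixed order $N\ge2$, and a positive lower bound on the parameters. When the ranks are part of the input, the answer changes at $\beta=1$. For $\beta\le1$, $L$ inner sweeps minimize the majorizer up to an error $O(1/L)$. For every $\beta\in(1,2)$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee any inverse-polynomial fraction of the certified decrease, whatever surrogate or update rule it uses, even for strictly positive matrices. For fixed ranks, minimizing the majorizer admits a fully polynomial additive approximation scheme when $1<\beta<N/(N-1)$ and a quasi-polynomial one when $\beta=N/(N-1)$, and it is NP-hard when $\beta=p/(p-1)$ for an integer $3\le p<N$. The other values $\beta>N/(N-1)$ remain open at fixed ranks.
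\end{abstract}

\section{Introduction}

Multiplicative updates for nonnegative factorization models are usually derived by majorizing the loss in one block of variables at a time. Joint majorization-minimization (MM) uses a single majorizer for all blocks. It was proposed for matrices by Marmin, Goulart, and F\'evotte~\cite{marmin}. Leplat~\cite{leplat} extended it to CP and Tucker models under the name J-CoMM, and proved that the objective is nonincreasing for any number $L$ of inner sweeps and that, under regularity assumptions, the iterates converge for $L=1$.

These guarantees do not say how close the inner loop comes to the minimum of the majorizer. Let $F$ be the objective, $\Tt$ the reference point, and $G(\cdot\mid\Tt)$ the joint majorizer. An exact joint step would decrease $F$ by at least
\[
\Delta:=F(\Tt)-\min_\Theta G(\Theta\mid\Tt).
\]
The natural strengthening of the descent theorem of~\cite{leplat} would guarantee a definite share of $\Delta$, using more sweeps, a better inner solver, or a tighter majorizer. We show that, for $\beta>1$ and unrestricted ranks, no polynomial-time method has such a guarantee unless $\mathrm P=\mathrm{NP}$. We then identify cases in which an exact step can be approximated efficiently.

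\paragraph{Contributions.}
Throughout, $\beta$ and the order $N$ are fixed, and all parameters are bounded below by some $\eps>0$, as in~\cite{leplat}. Each result holds for both CP and Tucker.
\begin{itemize}
\item \textbf{A lower bound for all polynomial-time methods.}
For $1<\beta<2$, with the ranks part of the input, it is NP-hard to decrease $F$ by any prescribed inverse-polynomial fraction of $\Delta$ (Theorem~\ref{thm:hard}). The algorithm is judged on $F$ and need not use $G$. Every majorizer at least as tight as $G$ is also NP-hard to minimize.

\item \textbf{Sharpness in $\beta$.}
For $0\le\beta\le1$, the unmodified inner loop of J-CoMM approaches the global minimum of $G$ at the rate $O(1/L)$ (Theorem~\ref{thm:sweeps}).

\item \textbf{Approximation schemes at fixed ranks.}
For $1<\beta<N/(N-1)$ and fixed ranks, $G$ can be minimized to normalized additive accuracy $\delta$ in time polynomial in the input length and $1/\delta$. Quasi-polynomial time suffices at $\beta=N/(N-1)$ (Theorem~\ref{thm:fixed}). For matrices, our lower bound therefore requires a growing rank.

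\item \textbf{An obstruction specific to tensors.}
For $\beta=p/(p-1)$ with an integer $3\le p<N$, minimizing $G$ is NP-hard at every fixed rank (Theorem~\ref{thm:order}). This includes $\beta=3/2$ at orders four and five, which are tested in~\cite{leplat}.
\end{itemize}

Table~\ref{tab:summary} collects these results. For matrices it covers all $\beta\in[0,2)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Value of $\beta\in[0,2)$ & Fixed ranks & Ranks in the input\\
\midrule
$\beta\le1$ & polynomial & polynomial\\
$1<\beta<N/(N-1)$ & polynomial & NP-hard\\
$\beta=N/(N-1)$ & at most quasi-polynomial & NP-hard\\
$\beta=p/(p-1)$, integer $3\le p<N$ & NP-hard & NP-hard\\
other $\beta>N/(N-1)$ & open & NP-hard\\
\bottomrule
\end{tabular}
\caption{Cost of a $\delta$-exact joint step (Definition~\ref{def:step}) in terms of the input length and $1/\delta$.}
\label{tab:summary}
\end{table}

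\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:convex} treats $\beta\le1$. The main lower bound is in Section~\ref{sec:hard}, and fixed ranks are studied in Section~\ref{sec:fixed}. Section~\ref{sec:conclusion} lists open questions. Appendices~\ref{app:convex}--\ref{app:fixed} contain the deferred proofs.

\section{Background and Related Work}\label{sec:related}

\paragraph{Block and joint majorizers.}
F\'evotte and Idier~\cite{fevotte} derived block majorizers for the $\beta$-divergence, and Hood and Schein~\cite{hood} obtained multiplicative updates for general einsum models. The joint matrix majorizer appears in Takahashi et al.~\cite{takahashi} and is used algorithmically in~\cite{marmin}. The authors of~\cite{marmin} note that it is nonconvex and describe its global minimization as hard, without a complexity statement. To our knowledge, its complexity has not been determined for matrices or for tensors.

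\paragraph{Hardness of low-rank approximation.}
Exact nonnegative matrix factorization is NP-hard~\cite{vavasis}. This does not settle the cost of one MM step, which turns out to be polynomial for $\beta\le1$. The closest predecessor of our lower bound is the theorem of Gillis and Glineur~\cite{gillis} that weighted rank-one least-squares approximation is NP-hard. We borrow from it the use of large penalties on selected cells, and of an auxiliary row and column for each such cell. Our setting requires more. The penalties must come from a reference factorization, and they must constrain every competing factorization under the unweighted loss $F$. We also amplify small improvements by repetition, an idea familiar from augmentation algorithms~\cite{schulz}.

Hardness of tensor spectral norms was proved by Hillar and Lim~\cite{hillar}, using the Motzkin--Straus theorem~\cite{motzkin} and an idea of Nesterov. Hou and So~\cite{hou} treated $\ell_p$ constraints for tensors of arbitrary sign. Theorem~\ref{thm:order} adapts the Motzkin--Straus reduction to nonnegative tensors and integer $p$.

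\paragraph{Tractable nonconvex problems.}
Logarithmic changes of variables are classical in geometric programming and have been applied to positive rank-one tensors~\cite{aswani}. Our rate for $\beta\le1$ follows the pattern of known analyses of Sinkhorn's algorithm~\cite{dvurechensky,peyre}. At rank one, the condition $\beta\le N/(N-1)$ is the homogeneity condition of nonlinear Perron--Frobenius theory~\cite{friedland,gautier}. For higher ranks we combine its contraction argument with an enumeration of a few linear statistics, a standard device in low-rank optimization~\cite{mittal}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the models and the majorizer of~\cite{leplat}, and then defines the computational problem.

\subsection{Notation and models}
Let $\X\in\R_+^{I_1\times\cdots\times I_N}$ have $|\X|$ entries, all positive if $\beta=0$. Both models have the form
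\[
Y_i(\Theta)=\sum_{\rho\in\mathcal R}z_{i,\rho},
\qquad
z_{i,\rho}=g_\rho\prod_{n=1}^N A^{(n)}_{i_n\rho_n},
\qquad A^{(n)}\in\R_+^{I_n\times J_n}.
\]
For Tucker, $\mathcal R=\prod_n\{1,\dots,J_n\}$, the core is $g$, and there are $B=N+1$ blocks. For CP, $J_n=R$, the set $\mathcal R$ consists of the indices $(r,\dots,r)$, $g\equiv1$ is constant, and $B=N$. A parameter $\Theta$ is feasible if all its entries are at least $\eps$.

The objective is $F(\Theta)=D_\beta(\X,Y(\Theta))=\sum_i d_\beta(\X_i\mid Y_i(\Theta))$. With $\alpha:=\beta-1$ and $\kappa:=1/(\alpha\beta)$,
\[
d_\beta(x\mid y)=\kappa x^\beta+\frac{y^\beta}{\beta}-\frac{xy^\alpha}{\alpha}\qquad(\beta\ne0,1).
\]
The limiting cases are $d_1(x\mid y)=x\log(x/y)-x+y$ and $d_0(x\mid y)=x/y-\log(x/y)-1$. For $\beta>1$ we also allow $y=0$.

\subsection{The joint majorizer}
Fix a feasible reference $\Tt$, and mark its quantities with a tilde. Put $\lambda_{i,\rho}=\zt_{i,\rho}/\Yt_i$ and $v_{i,\rho}=z_{i,\rho}/\zt_{i,\rho}$. Let $\varphi_a(v)=(v^a-1)/a$, with $\varphi_0=\log$, and let $\bar\beta=\max(1,\beta)$. Writing $G(\Theta)$ for $G(\Theta\mid\Tt)$, the joint majorizer is
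\begin{equation}\label{eq:G}
G(\Theta)=F(\Tt)+\sum_{i,\rho}\zt_{i,\rho}
\Bigl[\Yt_i^{\beta-1}\varphi_{\bar\beta}(v_{i,\rho})-\X_i\Yt_i^{\beta-2}\varphi_{\alpha}(v_{i,\rho})\Bigr].
\end{equation}
For $\beta\ge1$ this equals $\sum_{i,\rho}\lambda_{i,\rho}\,d_\beta(\X_i\mid z_{i,\rho}/\lambda_{i,\rho})$. We use two facts from~\cite{leplat}. First, $G\ge F$, with equality at $\Tt$. Second, each inner update of J-CoMM, including its clipping at $\eps$, minimizes $G$ exactly over one feasible block. A sweep updates every block once.

Define the weights
\[
\omega^+_{i,\rho}=\zt_{i,\rho}\Yt_i^{\beta-1}v_{i,\rho}^{\bar\beta},
\qquad
\omega^-_{i,\rho}=\zt_{i,\rho}\X_i\Yt_i^{\beta-2}v_{i,\rho}^{\alpha},
\qquad
W^\pm=\sum_{i,\rho}\omega^\pm_{i,\rho}.
\]
For $1<\beta<2$ we have $\omega^+=\lambda^{-\alpha}z^\beta$, $\omega^-=\X_i\lambda^{2-\beta}z^\alpha$, and
\begin{equation}\label{eq:GW}
G=\kappa\sum_i\X_i^\beta+\frac{W^+}{\beta}-\frac{W^-}{\alpha}.
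\end{equation}

\subsection{Exact joint steps}
An instance is a rational triple $(\X,\Tt,\eps)$, listed entry by entry, of bit length $b$. We measure errors against the scale
\[
S:=F(\Tt)+\sum_i\X_i^\beta .
\]

\begin{lemma}[Bounds on the level set]\label{lem:level}
There are $C_\beta\ge1$, depending only on $\beta$, and an explicit $H\ge1$ with $H=O(b)$, such that every feasible $\Theta$ with $G(\Theta)\le F(\Tt)$ satisfies $W^++W^-\le C_\beta S$ and has all entries in $[\eps,\eps e^H]$.
\end{lemma}

\begin{proof}
Both bounds follow from a scalar growth estimate for $d_\beta$; see Appendix~\ref{app:level}.
\end{proof}

In particular, $G$ attains its minimum $G^\star$ on the feasible set, and $\Delta=F(\Tt)-G^\star\ge0$.

\begin{definition}[$\delta$-exact joint step]\label{def:step}
For $\delta\in(0,1/2)$, a $\delta$-exact joint step is a feasible $\Theta$ with $G(\Theta)\le G^\star+\delta S$. We say that exact joint steps are NP-hard if finding a $\delta$-exact step is NP-hard when $\delta$ is some fixed negative power of $|\X|$.
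\end{definition}

\begin{remark}[Model of computation]
Hardness refers to polynomial-time Turing reductions. We describe algorithms with exact real powers. The maps that we iterate are Lipschitz in logarithmic coordinates, with constants depending only on $\beta$ and $N$. Hence polynomially many bits of precision suffice for polynomially many iterations. If $\beta$ is irrational, we assume that its digits are computable in polynomial time.
\end{remark}

\section{Global Convergence of the Inner Loop for $\beta\le1$}\label{sec:convex}

For $\beta\le1$ the nonconvexity of $G$ disappears in logarithmic coordinates. Exact block minimization is unaffected by this change of variables, so the existing inner loop benefits from it.

\begin{theorem}[Rate of the inner loop]\label{thm:sweeps}
Let $0\le\beta\le1$, and let $\Theta^{(L)}$ be obtained from $\Tt$ by $L\ge1$ inner sweeps of J-CoMM. For CP and Tucker models of any ranks,
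\[
G(\Theta^{(L)})-G^\star\le\frac{8C_\beta B^3H^2}{L}\,S .
\]
Thus $O(b^2/\delta)$ sweeps give a $\delta$-exact joint step.
\end{theorem}

\begin{proof}
The decrease in a sweep controls the $\ell_1$ change of the weights $\omega^\pm$. This change controls the first-order residual and, by convexity, the optimality gap. Appendix~\ref{app:sweeps} gives the estimates.
\end{proof}

\section{A Lower Bound for $1<\beta<2$}\label{sec:hard}

We reduce from computing the independence number $k$ of a graph $(V,E)$, which is NP-hard~\cite{karp}. The construction forces all components but one into prescribed positions, where they overshoot the data by a large amount $\Lambda$. Adding $z$ to such a cell costs at least $\Lambda^{\beta-1}z$. Since $\beta>1$, the last component must essentially avoid these cells, and so it selects an independent set. Three lemmas make this precise, and the theorem follows by iterating them.

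\subsection{Construction}
In this section and in Appendix~\ref{app:hard}, $N=2$, and $n=|V|$ exceeds a suitable constant. Set
\[
\Lambda=n^{\lceil 2/\alpha+3/\alpha^2\rceil},\qquad m=n^2\Lambda^2 .
\]
The central rows and the central columns are both indexed by $V\times\{1,\dots,m\}$. A central cell with row vertex $u$ and column vertex $u'$ is called \emph{diagonal} if $u=u'$, \emph{guarded} if $uu'\in E$, and \emph{plain} otherwise. Let $\mathcal H$ be the set of guarded cells. For each $h\in\mathcal H$, add a new row $p_h$ and a new column $q_h$. The resulting matrices are $I\times I$, with $I=nm+|\mathcal H|=n^{O(1)}$. We use CP rank $R=|\mathcal H|+1$, or Tucker ranks $(R,R)$.

Fix $c>0$ and put
\[
\varrho=I^{-2c},\qquad K=I^3,\qquad T=I^{t},\qquad s=I^{-t'},\qquad \eps=s^4 .
\]
The integer $t$, and then the integer $t'$, are chosen large enough in terms of $\beta$ and $c$ only.

We define two matrices $X^0$ and $Y^0$. For $h=(i,j)\in\mathcal H$, their submatrices on rows $(p_h,i)$ and columns $(q_h,j)$ are, respectively,
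\[
\Lambda\begin{pmatrix}T^2&T\\ T&0\end{pmatrix}
\qquad\text{and}\qquad
\Lambda\begin{pmatrix}T^2&T\\ T&1\end{pmatrix}.
\]
We call $(p_h,q_h)$ the \emph{corner} of $h$, and $(i,q_h)$ and $(p_h,j)$ its \emph{arms}. In addition, $X^0=1$ on diagonal cells. All other entries of both matrices vanish. Thus
\[
Y^0=\sum_{h=(i,j)\in\mathcal H}\Lambda(Te_{p_h}+e_i)(Te_{q_h}+e_j)^\top .
\]
The data matrix is $\X=\max(X^0,\eps)$, which is strictly positive. Note that $\varrho=|\X|^{-c}$.

\subsection{Reduction to one component}
Call $Z$ \emph{admissible} if it has rank at most one, has entries in $[0,K]$, and vanishes outside the central cells. Define
\[
f(Z)=D_\beta(X^0,Y^0+Z),\qquad P(Z)=\Lambda^\alpha\sum_{h\in\mathcal H}Z_h,
\]
and set
\[
f_0=f(0),\qquad f_\star=f_0-\kappa m^2k^{2-\beta},\qquad \xi=\frac{m^2}{\alpha n^2}.
\]
Choose a maximum independent set. Let $Z^\circ$ equal $1/k$ on the central cells whose row and column vertices both belong to it, and zero elsewhere.

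\begin{lemma}[The reduced problem]\label{lem:reduced}
We have $f(Z^\circ)=f_\star$, and every admissible $Z$ satisfies
\[
f(Z)\ge f_\star+\tfrac12P(Z)-\xi .
\]
\end{lemma}

\begin{proof}
After averaging $Z$ over the $m\times m$ blocks, the vertices with appreciable mass either form an independent set or incur a prohibitive penalty. See Appendix~\ref{app:reduced}.
\end{proof}

\begin{lemma}[Rigidity of all good factorizations]\label{lem:rigid}
Let $\Theta\ge0$ have the prescribed ranks and satisfy $F(\Theta)\le f_0-\kappa m^2/2$. Then there is an admissible $Z$ with $f(Z)\le F(\Theta)+\varrho$. For rational $\Theta$, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Each corner uses up one rank-one term, and the arms force this term to overshoot its guarded cell. The central part of the only remaining term is $Z$. See Appendix~\ref{app:rigid}.
\end{proof}

\begin{lemma}[Construction of a reference]\label{lem:reference}
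Given a rational admissible $Z$, one can compute in polynomial time a feasible $\Tt$ such that
\[
|F(\Tt)-f(Z)|\le\varrho,
\qquad
G^\star\le f_\star+\frac{\alpha}{\beta}P(Z)+\varrho .
\]
Its entries are integer multiples of $\eps$ and are at most $I^{O(1)}$.
\end{lemma}

\begin{proof}
The reference represents $Y^0+Z$ up to a small error. Its last component is raised just enough to dominate all other components wherever $Y^0=0$. One joint step can then replace this component by $Z^\circ$. See Appendix~\ref{app:reference}.
\end{proof}

\subsection{No inverse-polynomial fraction can be guaranteed}

\begin{theorem}[Hardness of the certified decrease]\label{thm:hard}
Fix $\beta\in(1,2)$, $N\ge2$, and the CP or Tucker model. Let the ranks be part of the input.
\begin{enumerate}
\item[(i)] Let $c>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on every instance, a nonnegative $\Theta$ of the given ranks with
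\[
F(\Tt)-F(\Theta)\ge|\X|^{-c}\,\Delta .
\]
\item[(ii)] For some $c'>0$ and $\delta=|\X|^{-c'}$, it is NP-hard to compute any number in the interval
\[
\Bigl[\,\inf_{\Theta\ge0}F(\Theta)-\delta S,\ G^\star+\delta S\,\Bigr].
\]
Hence exact joint steps are NP-hard. So is approximating, within $\delta S$, the infimum of any function lying between $F$ and $G$ on the feasible set.
\end{enumerate}
Both statements hold for strictly positive data, with all numerators and denominators in the instance bounded by a polynomial in $|\X|$.
\end{theorem}

\begin{proof}
First let $N=2$. Two possible values of $f_\star$, for distinct $k\in\{1,\dots,n\}$, differ by at least $\kappa(2-\beta)m^2/n$. It therefore suffices to compute $f_\star$ with error $O(m^2/n^2)$. Let $Z_0$ be the indicator of one diagonal $m\times m$ block, so that $f(Z_0)=f_0-\kappa m^2$ and $P(Z_0)=0$.

(i) Suppose that such an algorithm exists. Given $Z_l$, build $\Tt$ by Lemma~\ref{lem:reference}, run the algorithm, and obtain $Z_{l+1}$ from its output $\Theta$ by Lemma~\ref{lem:rigid}. We verify the hypothesis of that lemma below. Put $r_l=f(Z_l)-f_\star+\xi$. Lemma~\ref{lem:reduced} gives $0\le P(Z_l)\le2r_l$. With $\theta=1-2\alpha/\beta=(2-\beta)/\beta>0$, Lemma~\ref{lem:reference} yields
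\[
\Delta\ge f(Z_l)-f_\star-\frac\alpha\beta P(Z_l)-2\varrho\ge\theta r_l-\xi-2 .
\]
Moreover,
\[
f(Z_{l+1})\le F(\Theta)+\varrho\le F(\Tt)-\varrho\Delta+\varrho\le f(Z_l)-\varrho\Delta+2\varrho .
\]
Hence $r_{l+1}\le(1-\theta\varrho)r_l+\varrho(\xi+4)$, and by induction
\begin{equation}\label{eq:boost}
0\le r_l\le(1-\theta\varrho)^l r_0+\frac{\xi+4}{\theta}.
\end{equation}
In particular, at round $l$,
\[
F(\Theta)\le F(\Tt)\le f(Z_l)+1\le f_0-\kappa m^2+O(m^2/n^2)\le f_0-\kappa m^2/2 .
\]
Thus Lemma~\ref{lem:rigid} applies and the induction continues. Each instance has polynomial length, uniformly in $l$, by the last assertion of Lemma~\ref{lem:reference}. Since $r_0=O(nm^2)$, after $O(\varrho^{-1}\log n)$ rounds \eqref{eq:boost} gives $|f(Z_l)-f_\star|=O(m^2/n^2)$. This determines $k$ in polynomial time.

(ii) Take $c=1$ and the reference built from $Z_0$. Then $G^\star\le f_\star+1$. Lemmas~\ref{lem:reduced} and~\ref{lem:rigid} give $F(\Theta)\ge f_\star-\xi-1$ whenever $F(\Theta)\le f_0-\kappa m^2/2$, and this bound is immediate otherwise. Since $S=I^{O(1)}$, we can choose $c'$ with $\delta S\le1$. Every number in the stated interval is then within $\xi+2$ of $f_\star$.

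For $N>2$, append modes of size one, with reference factor entries equal to $1$ and Tucker ranks equal to $1$. Every reconstruction is still a sum of $R$ nonnegative rank-one matrices, so the three lemmas are unchanged.
\end{proof}

\begin{remark}[Scope]
Part (i) covers any polynomial number of inner sweeps or outer iterations, with or without extrapolation, and methods unrelated to MM. It is a worst-case statement over data and references. It is consistent with the convergence to critical points proved in~\cite{leplat}, because a critical point of $F$ need not minimize its own majorizer.
\end{remark}

\section{Exact Joint Steps at Fixed Ranks}\label{sec:fixed}

We now fix the ranks, write $J=\max_nJ_n$, and keep $1<\beta<2$. Implied constants may depend on $\beta$, $N$, and $J$. We first give the approximation schemes and then show that they cannot extend to all orders.

\subsection{Approximation schemes for $\beta\le N/(N-1)$}
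Define the transformed columns $x^{(n,j)}$ by $x^{(n,j)}_{l}=(A^{(n)}_{lj})^\beta(\widetilde A^{(n)}_{lj})^{-\alpha}$. This is the transform $\chi_{2,\beta}$ of~\cite{marmin,leplat}. Then
\begin{equation}\label{eq:Wx}
W^+=\sum_{i,\rho}g_\rho^\beta\,\widetilde g_\rho^{-\alpha}\,\Yt_i^\alpha\prod_nx^{(n,\rho_n)}_{i_n},
\qquad
W^-=\sum_{i,\rho}c_{i,\rho}\,g_\rho^\alpha\prod_n\bigl(x^{(n,\rho_n)}_{i_n}\bigr)^{\alpha/\beta},
\end{equation}
where the $c_{i,\rho}\ge0$ depend only on the instance. For a factor entry $a$, let $\mathrm{Den}_a$ be the coefficient of $a^\beta$ in $W^+$, and let $\mathrm{Num}_a$ be the coefficient of $a^\alpha$ in $W^-$. By \eqref{eq:GW}, every minimizer of $G$ satisfies
\begin{equation}\label{eq:fixedpoint}
a=\max(\eps,\mathrm{Num}_a/\mathrm{Den}_a)\qquad\text{for all factor entries }a .
\end{equation}

Fix a mode $n$, and let $\widetilde a_l$ be the rows of $\widetilde A^{(n)}$. For positive $x,x'\in\R^{I_n}$, put
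\[
h_x(w)=\sum_lx_l\langle\widetilde a_l,w\rangle^\alpha,
\qquad
\dist(x,x')=\sup_{w\ge0,\ w\ne0}\bigl|\log h_x(w)-\log h_{x'}(w)\bigr| .
\]
When the other indices are fixed, $\Yt_i=\langle\widetilde a_{i_n},w\rangle$ for some $w>0$. As functions of the mode-$n$ columns, $W^+$ and the denominators of the other modes are therefore nonnegative combinations of values $h_x(w)$. Changing one mode at a time gives the following comparison. If the core is fixed and every transformed column moves by at most $d$ in $\dist$, then
\begin{equation}\label{eq:compare}
\log W^+\text{ changes by at most }Nd,\qquad \log\mathrm{Den}_a\text{ by at most }(N-1)d .
\end{equation}

The next lemma uses a short list of guesses to make the denominators almost independent of the current iterate.

\begin{lemma}[Stabilizing the denominators]\label{lem:stabilize}
Fix $\eta\in(0,1)$ and a minimizer of $G$. For each mode, one can list $(b/\delta)^{O(1)}$ explicit maps $\pi$ on positive vectors, without knowing the minimizer, with the following property. For each transformed column $x^\star$ of the minimizer in that mode, some listed map satisfies
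\[
\dist(\pi(x^\star),x^\star)\le\delta,
\qquad
\dist(\pi(x),\pi(x'))\le\eta\,\|\log x-\log x'\|_\infty\quad\text{for all }x,x' .
\]
The exponent in the size of the list also depends on $\eta$.
\end{lemma}

\begin{proof}
We group the rescaled rows $\widetilde a_l$ by direction into a constant number of classes. The map $\pi$ resets the mass of each class to a guessed value. See Appendix~\ref{app:stabilize}.
\end{proof}

\begin{theorem}[Approximation at fixed ranks]\label{thm:fixed}
Fix $\beta\in(1,2)$, $N$, and the CP or Tucker ranks. A $\delta$-exact joint step can be computed
\begin{enumerate}
\item[(i)] in time $(b/\delta)^{O(1)}$ if $\beta<N/(N-1)$;
\item[(ii)] in time $b^{O(1)}\exp\bigl(O(\log^{2J+1}(1/\delta))\bigr)$ if $\beta=N/(N-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The hypothesis says that $q:=(N-1)\alpha<1$. Choose $\eta$ with $q':=q+(N-1)\beta\eta<1$. Let $(A^\star,g^\star)$ be a minimizer. Enumerate one map from Lemma~\ref{lem:stabilize} for each column. For Tucker, also enumerate feasible cores on a logarithmic grid in $[\eps,\eps e^H]$, so that one of them satisfies $\|\log g-\log g^\star\|_\infty\le\delta$. There are $(b/\delta)^{O(1)}$ combinations.

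For each combination, define a simultaneous update of all factor entries by
\[
\Psi(A)_a=\operatorname{clip}_{[\eps,\,\eps e^H]}
\frac{\mathrm{Num}_a(A,g)}{\mathrm{Den}_a(\pi(x(A)),g)},
\]
where each transformed column in the denominator is replaced by its image under its own map.

Consider a correct combination, and measure distances by $\|\log A-\log A'\|_\infty$. A numerator is a nonnegative sum of monomials of degree $q$ in the factors, so its logarithm is $q$-Lipschitz. If it vanishes identically, then $\Psi(A)_a=\eps$. By Lemma~\ref{lem:stabilize} and \eqref{eq:compare}, the logarithm of the modified denominator is $(N-1)\beta\eta$-Lipschitz. Clipping is nonexpansive, so $\Psi$ is a $q'$-contraction.

By \eqref{eq:fixedpoint}, \eqref{eq:compare}, and the first bound of Lemma~\ref{lem:stabilize}, $\Psi(A^\star)$ is within $O(\delta)$ of $A^\star$. After $l$ iterations from $\widetilde A$, the distance to $A^\star$ is thus at most $(q')^lH+O(\delta)$. This is $O(\delta)$ for $l=O(\log(H/\delta))$. Then $W^\pm$ are within a factor $e^{O(\delta)}$ of their values at the minimizer, and Lemma~\ref{lem:level} gives $G\le G^\star+O(\delta)S$. Return the best point over all combinations, after rescaling $\delta$ by a constant.

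(ii) Here $q=1$ and the contraction is lost, but $W^-$ is still concave in the transformed columns. Appendix~\ref{app:endpoint} fixes $W^+$ approximately by guessing polylogarithmically many moments, and then maximizes $W^-$.
\end{proof}

\subsection{Hardness at higher orders}

\begin{theorem}[Hardness at every fixed rank]\label{thm:order}
Let $\beta=p/(p-1)$, where $p$ is an integer with $3\le p<N$. For every fixed choice of CP or Tucker ranks, exact joint steps are NP-hard, even for strictly positive data and the reference whose entries all equal one.
\end{theorem}

\begin{proof}
We may assume $N=p+1$, by appending modes of size one. Let $(V,E)$ be a graph with $E\ne\emptyset$ and clique number $k$. The Motzkin--Straus theorem~\cite{motzkin} states that the maximum of $\sum_{uu'\in E}x_ux_{u'}$ over probability vectors $x$ is $(1-1/k)/2$.

Index two modes by $V$ and $p-1$ modes by $E$. Put $X^0_{u,u',e,\dots,e}=1$ when $e=\{u,u'\}$, and let all other entries vanish. Write a nonnegative rank-one tensor as $\tau\,a_1\otimes\cdots\otimes a_N$ with $\|a_n\|_\beta=1$. The vectors $y_n=a_n^\alpha$ have unit $\ell_p$ norm. With $\Phi=\langle X^0,y_1\otimes\cdots\otimes y_N\rangle$, the loss is
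\[
2\kappa|E|+\tau^\beta/\beta-\tau^\alpha\Phi/\alpha .
\]
Its minimum over $\tau$ is $\kappa(2|E|-\Phi^\beta)$, attained at $\tau=\Phi$.

By H\"older's inequality, the maximum of $\Phi^p$ over $y_3,\dots,y_N$ is
\[
\sum_{uu'\in E}\bigl(y_1(u)y_2(u')+y_2(u)y_1(u')\bigr)^p .
\]
Let $x=(y_1^p+y_2^p)/2$, a probability vector. The Cauchy--Schwarz and power-mean inequalities bound each summand by $2^px_ux_{u'}$, with equality if $y_1=y_2$. Hence $\max\Phi^p=2^{p-1}(1-1/k)$, and the best rank-one loss is
\[
\mu=2\kappa\bigl(|E|-(1-1/k)^\alpha\bigr).
\]
Distinct values of $k$ give values of $\mu$ at least $|V|^{-2}$ apart.

Now let $\X=\max(X^0,\eps)$ and $r=|\mathcal R|$. The all-ones reference has $\lambda\equiv1/r$, so
\[
G=\frac1r\sum_\rho D_\beta(\X,rz_{\cdot,\rho}),\qquad S=O(|\X|).
\]
A rank-one $Y$ with $D_\beta(\X,Y)\le\mu$ has entries $O(|\X|)$, and thus $D_\beta(\X,Y)\ge D_\beta(X^0,Y)-O(\eps|\X|^2)$. It follows that $G^\star\ge\mu-O(\eps|\X|^2)$.

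Conversely, take identical bounded columns in each factor, and an all-ones core, so that every $rz_{\cdot,\rho}$ is an optimal rank-one tensor for $X^0$. Raising the entries to $\eps$ gives $G^\star\le\mu+O(\eps^\alpha|\X|)$. For sufficiently small inverse-polynomial $\eps$ and $\delta$, a $\delta$-exact step therefore determines $k$.
\end{proof}

At $\beta=3/2$ and fixed ranks, a $\delta$-exact step thus takes polynomial time for matrices and at most quasi-polynomial time at order three, and it is NP-hard at every order $N\ge4$.

\section{Conclusions and Future Work}\label{sec:conclusion}

We compared the decrease certified by the joint majorizer with the decrease that can be computed efficiently. For $\beta\le1$, additional inner sweeps recover the certified decrease up to an error $O(1/L)$. For $1<\beta<2$ and unrestricted ranks, no polynomial-time method always recovers an inverse-polynomial fraction of it, unless $\mathrm P=\mathrm{NP}$. At fixed ranks, the order of the tensor also matters.

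The following questions are left open.
\begin{itemize}
\item \textbf{The remaining fixed-rank cases.}
Theorem~\ref{thm:order} needs $\beta/(\beta-1)$ to be an integer. We do not know the complexity for the other values $\beta>N/(N-1)$, or whether a fully polynomial scheme exists at $\beta=N/(N-1)$.

\item \textbf{Dependence on the ranks.}
The exponents in Theorem~\ref{thm:fixed} grow quickly with the ranks, so the schemes are not practical. It would be useful to know how much of the enumeration can be avoided.

\item \textbf{Accurate references.}
The references of Section~\ref{sec:hard} overshoot some entries by a large amount. Exact steps may be easier when the reference fits every entry with small relative error.
\end{itemize}

\appendix

\section{Proofs for the level set and the inner loop}\label{app:convex}

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}
There is a constant $C$, depending only on $\beta$, such that
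\begin{equation}\label{eq:growth}
y^\beta+xy^{\beta-1}\le C\bigl(d_\beta(x\mid y)+x^\beta\bigr).
\end{equation}
This is immediate for $x=0$ and $\beta>0$. By homogeneity, the remaining case is $x=1$. The ratio of the two sides is then continuous in $y>0$ and has finite limits at $0$ and $\infty$.

For $\beta\ge1$, apply \eqref{eq:growth} with $y=z_{i,\rho}/\lambda_{i,\rho}$, multiply by $\lambda_{i,\rho}$, and sum. This gives $W^++W^-\le C(G+\sum_i\X_i^\beta)\le CS$. For $\beta<1$, $G$ differs from $W^++W^-/(1-\beta)$ by a constant. On the level set, this expression is at most its value at $\Tt$, which is at most $CS/(1-\beta)$ by \eqref{eq:growth} with $y=\Yt_i$.

Finally, $\omega^+\ge z^\beta$ if $\beta\ge1$, and $\omega^+=\Yt_i^{\beta-1}z$ if $\beta<1$. Every contribution is therefore at most $(C_\beta S)^{1/\beta}$ or $C_\beta S\max_i\Yt_i^{1-\beta}$, respectively. Each parameter entry $a$ occurs in a contribution $z\ge a\eps^{B-1}$. This gives an explicit bound $a\le2^{O(b)}$. \qed

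\subsection{Proof of Theorem~\ref{thm:sweeps}}\label{app:sweeps}
\paragraph{Step 1: convexity.}
Write $\Theta=e^t$ and $\mathcal G(t)=G(e^t)$. Up to a constant, $\log v_{i,\rho}$ is a sum of $B$ coordinates of $t$, one from each block. Since $\alpha\le0$, both $\varphi_1(e^\ell)$ and $-\varphi_\alpha(e^\ell)$ are convex in $\ell$. Thus $\mathcal G$ is convex by \eqref{eq:G}. Its derivative in a coordinate is the sum of $\omega^+-\omega^-$ over the contributions containing that coordinate. With $\omega=(\omega^+,\omega^-)$, every block $j$ therefore satisfies
\begin{equation}\label{eq:grad}
\|\nabla_j\mathcal G(t)-\nabla_j\mathcal G(t')\|_1\le\|\omega(t)-\omega(t')\|_1 .
\end{equation}

\paragraph{Step 2: one block update.}
Let an update move $t$ to $t'$, with weights $\omega$ and $\omega'$. Block optimality gives $\langle\nabla\mathcal G(t'),t-t'\rangle\ge0$. Hence
\begin{align*}
\mathcal G(t)-\mathcal G(t')
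&\ge\mathcal G(t)-\mathcal G(t')-\langle\nabla\mathcal G(t'),t-t'\rangle\\
&=\sum d_1(\omega'^{+}\mid\omega^+)+\frac1{1-\beta}\sum d_1(\omega'^{-}\mid\omega^-).
\end{align*}
For $\beta=1$, the second sum is omitted and $\omega^-$ is constant. Weights that vanish identically are also omitted. Since $d_1(x\mid y)\ge(\sqrt x-\sqrt y)^2$, Cauchy--Schwarz and Lemma~\ref{lem:level} give
\[
\|\omega-\omega'\|_1^2\le\|\sqrt\omega+\sqrt{\omega'}\|_2^2\,\|\sqrt\omega-\sqrt{\omega'}\|_2^2\le4C_\beta S\bigl(\mathcal G(t)-\mathcal G(t')\bigr).
\]

\paragraph{Step 3: one sweep.}
Let $t^0,\dots,t^B$ be the points of a sweep, and let $D$ be its total decrease. Step 2 gives $\|\omega(t^B)-\omega(t^j)\|_1\le(4C_\beta SBD)^{1/2}$ for all $j$. Let $t^\star$ be a minimizer. We have $t^B_j=t^j_j$, and block optimality gives $\langle\nabla_j\mathcal G(t^j),t^B_j-t^\star_j\rangle\le0$. By convexity, \eqref{eq:grad}, and $\|t^B-t^\star\|_\infty\le H$,
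\[
\mathcal G(t^B)-G^\star\le\sum_{j=1}^B\bigl\langle\nabla_j\mathcal G(t^B)-\nabla_j\mathcal G(t^j),\,t^B_j-t^\star_j\bigr\rangle\le BH(4C_\beta SBD)^{1/2}.
\]

\paragraph{Step 4: the rate.}
Put $r_L=G(\Theta^{(L)})-G^\star$ and $M=4C_\beta B^3H^2S$. Step 3 gives $r_L\ge r_{L+1}+r_{L+1}^2/M$, and we have $r_L\le r_0\le S\le M$. As long as $r_{L+1}>0$,
\[
\frac1{r_{L+1}}-\frac1{r_L}\ge\frac1{M+r_{L+1}}\ge\frac1{2M}.
\]
Summing yields $r_L\le2M/L$. \qed

\section{Proofs for the lower bound}\label{app:hard}

We call a quantity \emph{negligible} if its absolute value is at most $I^{a}T^{-a'}+(IT)^{a}s^{a'}$, with constants $a,a'>0$ depending only on $\beta$. A sum of at most $I^4$ such quantities, with common constants, is below $\varrho$ once $t$ and then $t'$ are large enough. We repeatedly use the estimate
\begin{equation}\label{eq:holder}
|d_\beta(x\mid y)-d_\beta(x'\mid y')|=O\bigl(U^2(|x-x'|+|y-y'|)^\alpha\bigr),
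\qquad x,y,x',y'\in[0,U],\quad U\ge1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reduced}}\label{app:reduced}
Let $\psi(z)=z^\alpha/\alpha-z^\beta/\beta$. This function is concave, its maximum is $\psi(1)=\kappa$, and $d_\beta(1\mid z)=\kappa-\psi(z)$. The matrix $Z^\circ$ vanishes on guarded cells, so
\[
f_0-f(Z^\circ)=m^2\bigl(k^{1-\alpha}/\alpha-k^{2-\beta}/\beta\bigr)=\kappa m^2k^{2-\beta}.
\]

For admissible $Z$, the inequality $(\Lambda+z)^\beta/\beta\ge\Lambda^\beta/\beta+\Lambda^\alpha z$ gives
\[
\Gamma:=f_0-f(Z)+\tfrac12P(Z)\le\sum_{\rm diagonal}\psi(Z_{ij})-\frac1\beta\sum_{\rm plain}Z_{ij}^\beta-\frac{\Lambda^\alpha}2\sum_{\rm guarded}Z_{ij}.
\]
Let $\mu_{uu'}$ be the mean of $Z$ on block $(u,u')$, and put $\tau_u=\mu_{uu}$. Since $Z$ has rank at most one, $\mu_{uu'}\mu_{u'u}=\tau_u\tau_{u'}$. Apply Jensen's inequality in each block and the arithmetic-geometric mean inequality to opposite blocks. Summing over unordered pairs of distinct vertices, we get
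\[
\frac{\Gamma}{m^2}\le\sum_u\psi(\tau_u)-\frac2\beta\sum_{uu'\notin E}(\tau_u\tau_{u'})^{\beta/2}-\Lambda^\alpha\sum_{uu'\in E}(\tau_u\tau_{u'})^{1/2}.
\]

Let $V'=\{u:\tau_u^\alpha\ge n^{-3}\}$. If $V'$ contains an edge, the right side is at most $\kappa n-\Lambda^\alpha n^{-3/\alpha}\le\kappa n-n^2\le0$.

Otherwise $V'$ is independent, of size $k'\le k$. The vertices outside $V'$ contribute at most $1/(\alpha n^2)$. If $k'>0$, define $\tau$ by $k'\tau^{\beta/2}=\sum_{u\in V'}\tau_u^{\beta/2}$. Since $\alpha<\beta/2$, the power-mean inequality gives $\sum_{u\in V'}\tau_u^\alpha\le k'\tau^\alpha$. The terms within $V'$ therefore contribute at most
\[
\frac{k'\tau^\alpha}{\alpha}-\frac{(k')^2\tau^\beta}{\beta}=(k')^{2-\beta}\psi(k'\tau)\le\kappa k^{2-\beta}.
\]
In both cases $\Gamma\le\kappa m^2k^{2-\beta}+\xi$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
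The reconstruction $Y$ is an explicit sum of $R$ nonnegative matrices of rank at most one. For Tucker, absorb the core into the second factor.

\paragraph{Step 1: entrywise bounds.}
We have $F(\Theta)\le f_0=O(I^2)$. On a cell that is neither a corner nor an arm, $\X_{ij}\le1$, and hence $Y_{ij}\le K$. On a corner or an arm, $\X_{ij}\ge T$, so homogeneity gives $d_\beta(1\mid Y_{ij}/\X_{ij})=O(I^2/T)$. The convex function $d_\beta(1\mid\cdot)$ has a nondegenerate minimum at $1$. On these cells, therefore,
\[
|Y_{ij}/\X_{ij}-1|\le\eta:=K/\sqrt T .
\]

\paragraph{Step 2: one term for each corner.}
For $h=(i,j)\in\mathcal H$, let $M^h$ be a term that is largest at the corner of $h$. Its value there is at least $\Lambda T^2/(2R)$. Consider a cell $(i',j')\ne h$ with $i'\ne p_h$ and $j'\ne q_h$. Neither $(i',q_h)$ nor $(p_h,j')$ is a corner, and at most one of them is an arm. Hence
\begin{equation}\label{eq:leak}
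M^h_{i'j'}=\frac{M^h_{i'q_h}M^h_{p_hj'}}{M^h_{p_hq_h}}\le\frac{K\cdot2\Lambda T}{\Lambda T^2/(2R)}=\frac{4KR}{T}.
\end{equation}
This applies to all other corners, so the terms $M^h$ are distinct. Exactly one term $M$ remains. Its central part $Z$ is admissible and computable in polynomial time. Put $\zeta=4KR^2/T$. By \eqref{eq:leak}, $Z_{ij}\le Y_{ij}\le Z_{ij}+\zeta$ on every unguarded central cell.

\paragraph{Step 3: the overshoot is forced.}
Call $h$ intact if $M<\sqrt T$ on both its arms. In that case \eqref{eq:leak} shows that, on both arms,
\[
M^h\ge\Lambda T(1-\eta)-\sqrt T-\zeta\ge\Lambda T(1-3\eta).
\]
At the corner, $M^h\le\Lambda T^2(1+\eta)$. Since $M^h$ has rank one, its entry at $h$ is at least $\Lambda(1-3\eta)^2/(1+\eta)\ge\Lambda(1-7\eta)$. Thus $Y_h\ge\Lambda+Z_h-7\eta\Lambda$. Using \eqref{eq:holder} and the monotonicity of $d_\beta(0\mid\cdot)$, we obtain
\begin{equation}\label{eq:cell}
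d_\beta(\X_{ij}\mid Y_{ij})\ge d_\beta(X^0_{ij}\mid Y^0_{ij}+Z_{ij})-\text{negligible}
\end{equation}
on every central cell that is unguarded or intact.

\paragraph{Step 4: all guarded cells are intact.}
Suppose that $M\ge\sqrt T$ on two arms $(i,q_h)$ and $(i',q_{h'})$ with $i\ne i'$. Then $T\le M_{iq_{h'}}M_{i'q_h}\le K^2$, which is false. The same argument applies to arms of the other kind. All non-intact cells therefore lie in the union of one row and one column.

Suppose that such a cell exists. By symmetry, assume that $M_{iq_h}\ge\sqrt T$ on an arm, so that the exceptional row is $i$. For central $(i',j')$ with $i'\ne i$,
\[
Z_{i'j'}=\frac{M_{i'q_h}M_{ij'}}{M_{iq_h}}\le\frac{K^2}{\sqrt T},
\]
which is negligible. Sum \eqref{eq:cell} over the central cells outside the exceptional row and column. The omitted central cells contribute at most $2nm\Lambda^2=2m^2/n$ to $f_0$, and noncentral cells contribute nothing to it. Hence $F(\Theta)\ge f_0-2m^2/n-1$. For large $n$, this contradicts the hypothesis.

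Thus \eqref{eq:cell} holds on all central cells, and summing it gives $F(\Theta)\ge f(Z)-\varrho$. \qed

\subsection{Proof of Lemma~\ref{lem:reference}}\label{app:reference}
\paragraph{Step 1: the reference.}
Index the components by $\mathcal H\cup\{0\}$. For $h=(i,j)$, use the factor columns
\[
\max\bigl(\Lambda(Te_{p_h}+e_i),\eps\bigr)
\qquad\text{and}\qquad
\max(Te_{q_h}+e_j,\eps).
\]
Write $Z=xy^\top$, where $x,y\ge0$ vanish outside the central indices, $\|x\|_\infty\le K$, and $\|y\|_\infty\le1$. For component $0$, round every entry of $x$ and $y$ up to a strictly positive multiple of $s$. Their product $\widetilde Z$ satisfies $\widetilde Z\ge s^2$ and $\widetilde Z=Z+O(Ks)$ entrywise. For Tucker, let the core equal $1$ on its diagonal and $\eps$ elsewhere.

Call the contribution $\rho=(0,0)$ \emph{free}, the Tucker contributions $(0,h)$ and $(h,0)$ \emph{mixed}, and all others \emph{fixed}. Let $U=I^5T^2$. At the reference, the mixed contributions sum to $O(\eps U)$ in each cell, and the fixed ones sum to a matrix $Y'=Y^0+O(\eps U)$. Hence
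\[
\Yt=Y^0+\widetilde Z+O(\eps U),
\]
and \eqref{eq:holder} gives $|F(\Tt)-f(Z)|\le\varrho$.

\paragraph{Step 2: a comparison point.}
Change only the two columns of component $0$. Set them to $1/k$ and $1$, respectively, on the indices of the chosen independent set, and to $\eps$ elsewhere. We bound \eqref{eq:GW} cell by cell. Any term $-\omega^-/\alpha$ may be discarded.

A mixed contribution has $\zt=O(\eps U)$ and $v\le1/s$. Since $\eps=s^4$, its weight $\omega^+=\zt\,\Yt_{ij}^\alpha v^\beta$ is negligible.

Outside the support of $Z^\circ$, the free contribution has $z\le\eps\le\zt$, so $\omega^+\le\eps\Yt_{ij}^\alpha$ is negligible. On the support of $Z^\circ$ we have $Y^0=0$, so the free contribution has $z=1/k$ and $\lambda=1-O(s^2U)$. It then contributes $k^{-\beta}/\beta-\X_{ij}k^{-\alpha}/\alpha$, up to a negligible error.

The fixed contributions have $v=1$ and together contribute
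\[
Y'_{ij}\bigl(\Yt_{ij}^\alpha/\beta-\X_{ij}\Yt_{ij}^{\beta-2}/\alpha\bigr).
\]

Adding $\kappa\X_{ij}^\beta$, we obtain the following bounds on the total for each cell, up to negligible errors.
\begin{itemize}
\item If $Y^0_{ij}=0$, then $Y'_{ij}=O(\eps U)$, and the total is at most $d_\beta(X^0_{ij}\mid Z^\circ_{ij})$.
\item On a corner or an arm, $Y'_{ij}$ and $\Yt_{ij}$ differ from $\X_{ij}\ge1$ by $O(Ks+\eps U)$. The total is $\X_{ij}^\beta(\kappa+1/\beta-1/\alpha)=0$.
\item On a guarded cell $h$, the total is at most $\Lambda(\Lambda+Z_h)^\alpha/\beta$. By concavity, this is at most $\Lambda^\beta/\beta+(\alpha/\beta)\Lambda^\alpha Z_h$.
\end{itemize}
Summing gives $G^\star\le f(Z^\circ)+(\alpha/\beta)P(Z)+\varrho$, and $f(Z^\circ)=f_\star$. \qed

\section{Proofs for the fixed-rank approximation schemes}\label{app:fixed}

\subsection{Normalizing one column}\label{app:normalize}
Let $x^\star$ be a transformed column of the minimizer in mode $n$. For $r=1,\dots,J_n$, choose an integer power of two $\sigma_r$ such that
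\[
1\le\sum_lx^\star_l(\widetilde a_{lr}/\sigma_r)^\alpha\le2 .
\]
This is possible because $2^\alpha<2$. By Lemma~\ref{lem:level}, there are $O(b)$ candidates for each $\sigma_r$, and we enumerate them. Set
\[
\ell_l=\max_r\frac{\widetilde a_{lr}}{\sigma_r},
\qquad
u_l=\Bigl(\frac{\widetilde a_{lr}}{\sigma_r\ell_l}\Bigr)_r\in(0,1]^{J_n},
\qquad
y_l=x_l\ell_l^\alpha .
\]
After rescaling the coordinates of $w$ and using homogeneity, we may compute $\dist$ with the functions
\[
\bar h_x(w)=\sum_ly_l\langle u_l,w\rangle^\alpha,\qquad w\ge0,\quad\|w\|_\infty=1 .
\]
For the correct $\sigma$,
\begin{equation}\label{eq:normalized}
\sum_ly^\star_l\le2J,\qquad \bar h_{x^\star}(w)\ge1 .
\end{equation}
The first bound follows from $\ell_l^\alpha\le\sum_r(\widetilde a_{lr}/\sigma_r)^\alpha$. For the second, keep only a coordinate with $w_r=1$.

\subsection{Proof of Lemma~\ref{lem:stabilize}}\label{app:stabilize}
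Choose a constant $\tau>0$ with $\nu:=(J\tau)^\alpha\le\eta/(30J)$. Partition $[0,1]^{J_n}$ into a constant number of cubes of side at most $\tau$, and group the indices $l$ by the cube containing $u_l$. Within a class, $\langle u_l,w\rangle^\alpha$ varies by at most $\nu$.

For each nonempty class $Q$, write $y(Q)=\sum_{l\in Q}y_l$. Enumerate $O(b/\delta)$ values $m_Q$, one of which satisfies $|\log(m_Q/y^\star(Q))|\le\delta$. Define
\[
\pi(x)_l=x_l\,\frac{m_Q}{y(Q)}\qquad(l\in Q).
\]
This gives $(b/\delta)^{O(1)}$ maps. For the correct choices, $\pi(x^\star)$ is entrywise within a factor $e^\delta$ of $x^\star$, which proves the first bound.

Let $\mathbb E_Q$ denote the mean over $Q$ with weights $y_l/y(Q)$. By \eqref{eq:normalized}, every $x$ satisfies
\[
\bar h_{\pi(x)}(w)=\sum_Qm_Q\,\mathbb E_Q\langle u_l,w\rangle^\alpha\ge e^{-\delta}\bigl(\bar h_{x^\star}(w)-2J\nu\bigr)\ge\tfrac12e^{-\delta}.
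\]
The derivative of this expression with respect to $\log x$, in a direction $d$, is
\[
\sum_Qm_Q\operatorname{Cov}_Q\bigl(d_l,\langle u_l,w\rangle^\alpha\bigr).
\]
Its absolute value is at most $2Je^\delta\nu\|d\|_\infty$. Thus $\log\bar h_{\pi(x)}(w)$ is Lipschitz in $\log x$ with constant $4Je^{2\delta}\nu\le\eta$, uniformly in $w$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(ii)}\label{app:endpoint}
We may assume that $\delta$ is below a small constant. Enumerate the core as in part (i), and normalize each column as in Appendix~\ref{app:normalize}.

\paragraph{Step 1: a short expansion.}
Take the least integer $d\ge\log_2(1/\delta)$ with $(J2^{-d})^\alpha\le\delta$. Replacing $u_l$ by $u'_l=\max(u_l,2^{-d})$ changes $\langle u_l,w\rangle^\alpha$ by at most $\delta$. Assign each $u'_l$ to one of the at most $d^J$ dyadic boxes $\prod_r[c_r/2,c_r]$ that cover $[2^{-d},1]^{J_n}$. In such a box,
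\[
\langle u'_l,w\rangle^\alpha=\langle c,w\rangle^\alpha\Bigl(1-\sum_r\frac{c_rw_r}{\langle c,w\rangle}\,e_{lr}\Bigr)^\alpha,
\qquad e_{lr}=1-\frac{u'_{lr}}{c_r}\in[0,\tfrac12].
\]
The numbers $c_rw_r/\langle c,w\rangle$ sum to one, $\langle c,w\rangle^\alpha\le J$, and $|\binom\alpha j|\le1$ for all $j$. Truncating the binomial series at degree $d$ therefore gives
\begin{equation}\label{eq:features}
\langle u_l,w\rangle^\alpha=\sum_{j=1}^{D}\gamma_j(w)\phi_j(l)+O(\delta),
\qquad |\gamma_j(w)|\le J,\qquad D=O(d^{2J}).
\end{equation}
Here $\phi_j(l)\in[0,1]$ is the indicator of a box times a monomial in the $e_{lr}$. It does not depend on $w$.

\paragraph{Step 2: guessing the moments.}
Guess each moment $\sum_ly_l^\star\phi_j(l)\in[0,2J]$ to within $\delta/D$. Over all columns, this requires $(D/\delta)^{O(D)}=\exp(O(\log^{2J+1}(1/\delta)))$ guesses. For each column, impose the following linear constraints on $x$:
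\begin{itemize}
\item the corresponding factor entries lie in $[\eps,\eps e^H]$;
\item $\sum_ly_l\le2J+1$;
\item every moment is within $2\delta/D$ of its guess.
\end{itemize}
For the correct guesses, this polytope contains $x^\star$. By \eqref{eq:normalized} and \eqref{eq:features}, all its points satisfy $\dist(x,x^\star)=O(\delta)$. By \eqref{eq:compare}, on the product of these polytopes $W^+$ is at most $e^{O(\delta)}$ times its value at the minimizer.

\paragraph{Step 3: concave maximization.}
Since $\alpha/\beta=1/N$, formula \eqref{eq:Wx} expresses $W^-$ as a nonnegative sum of geometric means. It is therefore concave in the transformed columns. The ellipsoid method~\cite{gls} maximizes a concave function with computable values and gradients over an explicit polytope, in time polynomial in the description length, the logarithm of the ratio of outer to inner radius, and the logarithm of the ratio of the range of the function to the additive error.

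For the correct guesses, the slack in the last two constraints gives an inner radius of at least $2^{-O(b)}\delta/D$. The outer radius and the range of $W^-/S$ are $2^{O(b)}$. We can thus maximize $W^-$ to within $\delta S$ in polynomial time, and we stop every run at this time bound. The correct run returns a point at which $W^-$ is at least $e^{-O(\delta)}$ times its value at the minimizer, minus $\delta S$. By \eqref{eq:GW} and Lemma~\ref{lem:level}, this point has $G\le G^\star+O(\delta)S$. Return the best feasible point found, after rescaling $\delta$ by a constant. \qed

\begin{thebibliography}{99}

\bibitem{aswani} A.~Aswani, \emph{Low-rank approximation and completion of positive tensors}, SIAM J. Matrix Anal. Appl., 37 (2016).

\bibitem{dvurechensky} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin, \emph{Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm}, in Proc. ICML, 2018.

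\bibitem{fevotte} C.~F\'evotte and J.~Idier, \emph{Algorithms for nonnegative matrix factorization with the $\beta$-divergence}, Neural Comput., 23 (2011).

\bibitem{friedland} S.~Friedland, S.~Gaubert, and L.~Han, \emph{Perron--Frobenius theorem for nonnegative multilinear forms and extensions}, Linear Algebra Appl., 438 (2013).

\bibitem{gautier} A.~Gautier, F.~Tudisco, and M.~Hein, \emph{A unifying Perron--Frobenius theorem for nonnegative tensors via multihomogeneous maps}, SIAM J. Matrix Anal. Appl., 40 (2019).

\bibitem{gillis} N.~Gillis and F.~Glineur, \emph{Low-rank matrix approximation with weights or missing data is NP-hard}, SIAM J. Matrix Anal. Appl., 32 (2011).

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{hillar} C.~J. Hillar and L.-H. Lim, \emph{Most tensor problems are NP-hard}, J. ACM, 60 (2013).

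\bibitem{hood} J.~Hood and A.~Schein, \emph{Near-universal multiplicative updates for nonnegative einsum factorization}, arXiv:2602.02759, 2026.

\bibitem{hou} K.~Hou and A.~M.-C. So, \emph{Hardness and approximation results for $L_p$-ball constrained homogeneous polynomial optimization problems}, Math. Oper. Res., 39 (2014).

\bibitem{karp} R.~M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972.

\bibitem{leplat} V.~Leplat, \emph{Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: Unfolding-free updates}, arXiv:2602.14683, 2026.

\bibitem{marmin} A.~Marmin, J.~H. de~Morais Goulart, and C.~F\'evotte, \emph{Joint majorization-minimization for nonnegative matrix factorization with the $\beta$-divergence}, Signal Process., 209 (2023); arXiv:2106.15214.

\bibitem{mittal} S.~Mittal and A.~S. Schulz, \emph{An FPTAS for optimizing a class of low-rank functions over a polytope}, Math. Program., 141 (2013).

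\bibitem{motzkin} T.~S. Motzkin and E.~G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965).

\bibitem{peyre} G.~Peyr\'e, \emph{Robust sublinear convergence rates for iterative Bregman projections}, arXiv:2602.01372, 2026.

\bibitem{schulz} A.~S. Schulz, R.~Weismantel, and G.~M. Ziegler, \emph{0/1-integer programming: Optimization and augmentation are equivalent}, in Proc. ESA, 1995.

\bibitem{takahashi} N.~Takahashi, J.~Katayama, M.~Seki, and J.~Takeuchi, \emph{A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization}, Comput. Optim. Appl., 71 (2018).

\bibitem{vavasis} S.~A. Vavasis, \emph{On the complexity of nonnegative matrix factorization}, SIAM J. Optim., 20 (2009).

\end{thebibliography}

\end{document}
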